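# Convexificators with a Sum Rule inside the Clarke Subdifferential: Rigidity in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

*Convexificators can be smaller than the Michel–Penot subdifferential, and they then give sharper multiplier rules. We ask how small they can be if they are chosen for all functions at once and obey the sum rule. Fix a point of a real normed space of dimension at least three. Consider a rule that assigns to Lipschitz functions nonempty closed subsets of their Clarke subdifferentials at this point, gives upper convexificators for sublinear functions, and satisfies the sum rule. We prove that the closed convex hull of each assigned set meets the directional Clarke subdifferential in every direction. No chain rule, homogeneity or semicontinuity is assumed. For functions built from smooth and convex ones by arithmetic operations, maxima and minima, the Michel–Penot subdifferential is therefore the least convex-valued rule of this kind. For a directionally differentiable Lipschitz function, we determine exactly which convex sets are values of such rules lying inside the Michel–Penot subdifferential. The theorem fails in the plane, where we construct a rule that is strictly smaller on a piecewise linear function and can turn an unbounded set of Karush–Kuhn–Tucker multipliers into a bounded one.*

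***Keywords**: Convexificator, Sum rule, Michel–Penot subdifferential, Directional subdifferential, Multiplier set.*

## 1. Introduction

Gauvin [8] proved that the Karush–Kuhn–Tucker (KKT) multipliers at a local solution of a smooth program form a nonempty bounded set exactly when the Mangasarian–Fromovitz condition holds. Ansari Ardali [1] carried this equivalence over to fractional programs with Lipschitz objective and inequality constraints, using convexificators in place of gradients. Both the multiplier set and the constraint qualification in [1] depend on the convexificators chosen. Smaller ones give fewer multipliers and a weaker qualification, so the strength of such a result depends on how small they can be taken.

Convexificators go back to Demyanov [5] and were developed by Jeyakumar and Luc [14] and by Dutta and Chandra [7]. The search for convex objects smaller than the subdifferentials of Clarke [4] and of Michel and Penot [15] is the theme of Demyanov and Jeyakumar [6]. For a single function, a smaller convexificator is often easy to find. A subdifferential, however, makes a choice for every function, and the set chosen for $f+g$ lies in the sum of the sets chosen for $f$ and $g$. The question is whether small convexificators can be chosen with this consistency.

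The closest earlier results are the minimality theorems of Ioffe [12, 13] and of Mordukhovich and Shao [16] for the approximate and limiting subdifferentials. They assume that the subdifferential contains limits of subgradients from nearby points. The Michel–Penot subdifferential and Treiman's linear generalized gradient [17] give up this property in order to be small, so those theorems do not apply to them.

We show that, in dimension at least three, the sum rule at a single point already forces a substitute for this property. We call a choice of subsets of Clarke subdifferentials a *calculus* if it obeys the sum rule and gives upper convexificators for sublinear functions (Definition 2.1). Our results are as follows.

- In a normed space of dimension at least three, the closed convex hull of every value of a calculus meets every directional Clarke subdifferential (Theorem 3.2). It therefore contains the Michel–Penot subdifferential for a class of functions that includes piecewise linear functions and differences of continuous convex functions (Corollary 3.3).
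- In the same spaces, we characterize the convex sets that a calculus inside the Michel–Penot subdifferential can assign to a directionally differentiable Lipschitz function (Theorem 3.4).
- In $\mathbb R^n$ with $n\ge3$, the convex hull can be removed if the calculus lies in the limiting subdifferential and obeys the sum rule without convexification (Theorem 3.6).
- In $\mathbb R^2$ there is a convex-valued calculus strictly smaller than that of Michel and Penot, even on piecewise linear functions (Theorem 3.7).

The main proof represents a calculus by averages of directional derivatives. Averages of gradients are familiar from generalized Steiner points [2], and functions sublinear in each of two variables from Ioffe's fans [11]. The new step is a halving argument, which needs three independent directions.

Section 2 contains the definitions and the representation by averages. Section 3 contains the theorems and their consequences for the multipliers of [1].

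## 2. Preliminaries

Let $X$ be a real normed space with dual $X^*$, and let $\overline{\rm co}$ denote the weak\* closed convex hull. We take the reference point to be $0$. Let $\mathcal L$ be the space of real functions on $X$ that are Lipschitz near $0$. For $f\in\mathcal L$, write $f^-(0;u)$ and $f^+(0;u)$ for the lower and upper Dini derivatives. The Clarke and Michel–Penot derivatives are

$$f^\circ(y;u)=\limsup_{z\to y,\ t\downarrow0}\frac{f(z+tu)-f(z)}t,\qquad f^\diamond(0;u)=\sup_{y\in X}\limsup_{t\downarrow0}\frac{f(ty+tu)-f(ty)}t.$$

They are the support functions of $\partial_Cf(y)$ and $\partial^\diamond f(0)$, and $\partial^\diamond f(0)\subset\partial_Cf(0)$. Following [14], a weak\* closed set $C\subset X^*$ is

- an *upper convexificator* of $f$ at $0$ if $f^-(0;u)\le\sup_{\xi\in C}\langle\xi,u\rangle$ for all $u$;
- a *convexificator* if, in addition, $f^+(0;u)\ge\inf_{\xi\in C}\langle\xi,u\rangle$ for all $u$.

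For $w\ne0$ and $\rho>0$, put

$$V_\rho(w)=\{tw':0<t<\rho,\ \|w'-w\|<\rho\},\qquad f^\circ(0,w;u)=\lim_{\rho\downarrow0}\ \sup_{y\in V_\rho(w)}f^\circ(y;u).$$

The function $f^\circ(0,w;\cdot)$ is sublinear and continuous. It is the support function of a nonempty weak\* compact convex set $\partial_Cf(0,w)$, the *directional Clarke subdifferential*. For directional subdifferentials in general, see [9, 10].

**Definition 2.1.** Let $\mathcal F$ be a linear subspace of $\mathcal L$ that contains all continuous sublinear functions. A *calculus* on $\mathcal F$ assigns to each $f\in\mathcal F$ a nonempty weak\* closed set $\partial^*f\subset X^*$ such that

- **(C1)** $\partial^*f\subset\partial_Cf(0)$;
- **(C2)** if $f$ is sublinear, then $\partial^*f$ is an upper convexificator of $f$ at $0$;
- **(C3)** $\partial^*(f+g)\subset\overline{\rm co}\,(\partial^*f+\partial^*g)$.

We write $\sigma_f$ for the support function of $\partial^*f$.

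The Clarke and Michel–Penot subdifferentials are calculi on $\mathcal L$. In $\mathbb R^n$, so is the limiting subdifferential $\partial_Mf(0)$, which consists of the limits of Fréchet subgradients at points tending to $0$.

We need a directional derivative that always exists and is linear in $f$. Fix an ultrafilter on $(0,1)$ converging to $0$. For $\|u\|=1$ and $y$ near $0$, let $D_uf(y)$ be the limit of $(f(y+tu)-f(y))/t$ along this ultrafilter, and put $D_{cu}=cD_u$ for $c>0$.

On each line parallel to $u$, the function $D_uf$ is almost everywhere the ordinary derivative of $f$. Integration along these lines shows that $D_uf$ and $f^\circ(\cdot;u)$ have the same supremum on each small open set. Hence

$$f^\circ(0;u)=\limsup_{y\to0,\ y\ne0}D_uf(y). \tag{1}$$

Applying the same observation to $f$ and $-f$ gives

$$f^\circ(0,w;u)=\lim_{\rho\downarrow0}\sup_{V_\rho(w)}D_uf,\qquad -f^\circ(0,w;-u)=\lim_{\rho\downarrow0}\inf_{V_\rho(w)}D_uf. \tag{2}$$

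The next notion is a one-point analogue of the essential smoothness of Borwein and Moors [3].

**Definition 2.2.** A function $f\in\mathcal L$ is *essentially smooth at $0$* if, for all $y$ and all $u\neq0$, the two limits in (2) coincide at $w=y+su$ for almost every $s\in\mathbb R$. We denote their common value by $d_f(s)$.

**Lemma 2.3.** *If $f$ is essentially smooth at $0$, then its directional derivative $\varphi=f'(0;\cdot)$ exists, and*

$$\varphi(y+bu)-\varphi(y+au)=\int_a^bd_f(s)\,ds. \tag{3}$$

*Continuously differentiable functions and continuous convex functions are essentially smooth at $0$. The property is preserved by linear combinations, products, quotients with denominator nonzero at $0$, maxima and minima.*

**Proof.** For small $t>0$,

$$\frac{f(t(y+bu))-f(t(y+au))}t=\int_a^bD_uf(t(y+su))\,ds.$$

Dominated convergence gives the existence of $\varphi$ (take $y=0$, $a=0$, $b=1$) and then (3).

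The assertion for $C^1$ functions is clear. Let $f$ be continuous and convex. For $r>0$,

$$f^\circ(tw';u)\le\frac{f(t(w'+ru))-f(tw')}{tr}.$$

Letting $t\downarrow0$ and $w'\to w$, and then $r\downarrow0$, gives $f^\circ(0,w;u)\le\varphi'(w;u)$. The same holds for $-u$. Thus the limits in (2) coincide wherever the convex function $s\mapsto\varphi(y+su)$ is differentiable.

The assertions on arithmetic operations hold because $D_u$ obeys the usual differentiation formulas. Finally, let $f=\max(f_1,f_2)$. We may assume $f_1(0)=f_2(0)$. If $\varphi_1(w)\ne\varphi_2(w)$, then $f$ equals one of the $f_i$ on some $V_\rho(w)$. By (3), $d_{f_1}(s)=d_{f_2}(s)$ for almost every $s$ with $\varphi_1(y+su)=\varphi_2(y+su)$. Since $D_uf$ lies between $D_uf_1$ and $D_uf_2$, the limits coincide in this case too. Minima follow by changing signs. ∎

A *mean* is a linear functional $\nu$ on the germs at $0$ of bounded functions on $X\setminus\{0\}$ such that

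$$\nu(b)\le\limsup_{y\to0}b(y)\qquad\text{for all }b.$$

With $\nu(A)=\nu(1_A)$, a mean is a finitely additive probability that gives mass one to each neighborhood of $0$. The set of means is compact for pointwise convergence.

Given a calculus, put

$$p_f(u)=\lim_{k\to\infty}\frac{\sigma_{kf}(u)}k=\inf_{k\ge1}\frac{\sigma_{kf}(u)}k.$$

The limit exists by (C3) and Fekete's lemma. It is sublinear in $u$, subadditive in $f$, and homogeneous in $f$ for positive rational factors. By (C1), $|p_f(u)|\le\ell\|u\|$ whenever $\ell$ is a Lipschitz constant of $f$ near $0$. So $c\mapsto p_{cf}(u)$ is continuous, and $p$ is sublinear in $f$ as well. Also $p_f\le\sigma_f\le f^\circ(0;\cdot)$. For $u\ne0$, define the compact set

$$\mathcal M(u)=\{\nu\text{ a mean}:\ \nu(D_uf)\le p_f(u)\ \text{ for all }f\in\mathcal F\}.$$

Note that $\mathcal M(cu)=\mathcal M(u)$ for $c>0$.

**Lemma 2.4.** *Let $a=a_1+a_2$, with all three vectors nonzero, and let $\nu\in\mathcal M(a)$. There are $\nu_i\in\mathcal M(a_i)$, $i=1,2$, with the following properties.*

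*(a) For every $L\in X^*$,*

$$L(a)\,\nu(H_a)=L(a_1)\,\nu_1(H_{a_1})+L(a_2)\,\nu_2(H_{a_2}),$$

*where $H_v=\{L\ge0\}$ if $L(v)>0$ and $H_v=\{L>0\}$ otherwise.*

*(b) If $G$ is continuous and sublinear, $G(a_1)<0$, $G(a_2)<0$ and $\nu\{G>0\}=0$, then $\nu_i\{G>0\}=0$ for $i=1,2$.*

*Moreover, if $G$ is continuous and sublinear and $G(w)<0$, then some $\nu\in\mathcal M(w)$ satisfies $\nu\{G>0\}=0$.*

**Proof.** Let $\lambda$ be a linear functional on $\mathcal F$ with $\lambda(f)\le p_f(u)$ for all $f$. By (1), $\lambda(f)\le\limsup D_uf$. So $\lambda(f)$ depends only on the germ of $D_uf$, and the Hahn–Banach theorem gives $\nu'\in\mathcal M(u)$ with $\lambda(f)=\nu'(D_uf)$.

Now $\nu(D_af)\le p_f(a_1)+p_f(a_2)$. Extend the functional $(f,f)\mapsto\nu(D_af)$ from the diagonal of $\mathcal F\times\mathcal F$, keeping it below the sublinear function $(f,g)\mapsto p_f(a_1)+p_g(a_2)$. Representing the two components as above gives $\nu_i\in\mathcal M(a_i)$ with

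$$\nu(D_af)=\nu_1(D_{a_1}f)+\nu_2(D_{a_2}f)\qquad(f\in\mathcal F). \tag{4}$$

For $f=\max(L,0)$ we have $D_vf=L(v)1_{H_v}$, which proves (a).

For $f=\max(G,0)$ and $G(v)<0$, we have $D_vf=0$ on $\{G\le0\}$ and $D_vf\le G(v)$ on $\{G>0\}$. Under the hypotheses of (b), identity (4) therefore gives $0\le\sum_iG(a_i)\nu_i\{G>0\}$. This proves (b).

For the last assertion, again take $f=\max(G,0)$. By (C2), $p_f(w)\ge0$. The Hahn–Banach theorem and the first paragraph give $\nu\in\mathcal M(w)$ with $\nu(D_wf)=p_f(w)$. Hence $0\le G(w)\nu\{G>0\}$. ∎

Two more tools will be used to construct calculi. Let $\mathcal H$ be the space of positively homogeneous Lipschitz functions on $X$. Fix a Banach limit $\operatorname{LIM}$ in the real variable $-\log t$, so that it is invariant under $t\mapsto ct$. For $h\in\mathcal L$, put

$$h^\sharp(v)=\operatorname*{LIM}_{t\downarrow0}\frac{h(tv)-h(0)}t.$$

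The map $h\mapsto h^\sharp$ is linear from $\mathcal L$ to $\mathcal H$, and $h^\sharp(y+v)-h^\sharp(y)\le h^\diamond(0;v)$. Thus

$$h^-(0;\cdot)\le h^\sharp\le h^+(0;\cdot),\qquad\partial_Ch^\sharp(y)\subset\partial^\diamond h(0)\quad(y\in X). \tag{5}$$

**Lemma 2.5.** *Let $w\in X$, $\varphi\in\mathcal H$ and $\xi\in\partial_C\varphi(w)$. There is a linear map $s:\mathcal H\to X^*$ such that $s(\varphi)=\xi$ and $s(\psi)\in\partial_C\psi(w)$ for all $\psi\in\mathcal H$. It satisfies $\langle s(\psi),w\rangle=\psi(w)$.*

**Proof.** The linear selections of $\psi\mapsto\partial_C\psi(w)$ form a convex set that is compact for pointwise weak\* convergence. By separation, it suffices to find, for each $u\neq0$, a selection with $\langle s(\varphi),u\rangle\ge\varphi^\circ(w;u)$.

Let $E$ be a finite-dimensional subspace containing $u$, and let $\eta>0$. Choose a segment parallel to $u$, within distance $\eta$ of $w$, on which the difference quotient of $\varphi$ exceeds $\varphi^\circ(w;u)-\eta$. For $\psi\in\mathcal H$, let $\tilde\psi$ be the average of the translates of $\psi$ against a fixed smooth probability density on $E$. Take the support of this density in the $\eta$-ball, and so small that the same strict inequality holds for $\tilde\varphi$.

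By the mean value theorem, the segment contains a point $y$ with $\tilde\varphi'(y;u)>\varphi^\circ(w;u)-\eta$. The expression $\tilde\psi'(y;v)$ is bilinear in $(\psi,v)\in\mathcal H\times E$, and is at most $\sup_{\|z-w\|\le2\eta}\psi^\circ(z;v)$. Take its limit along an ultrafilter on the pairs $(E,\eta)$, as $E$ increases and $\eta\downarrow0$. Since $\psi^\circ$ is upper semicontinuous, the limit is the required selection.

Finally, homogeneity gives $\psi(z+tw)-\psi(z)=t\psi(z)+O(|t|\,\|z-w\|)$ for $|t|<1$. Hence $\psi^\circ(w;\pm w)=\pm\psi(w)$, which proves the last assertion. ∎

## 3. Main Results

Lemma 2.4 supplies means in $\mathcal M(w)$ that are concentrated near the direction $w$. The next lemma shows that we can replace $\mathcal M(w)$ by $\mathcal M(u)$ while almost all the mass stays near $w$.

**Lemma 3.1.** *Let $\dim X\ge3$, and let a calculus be given. Let $w,u$ be linearly independent, $\rho>0$ and $N\ge1$. Then some $\nu^*\in\mathcal M(u)$ satisfies $\nu^*(V_\rho(w))\ge1-2^{-N}$.*

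**Proof.** *Step 1: coordinates.* Choose $e$ so that $w,u,e$ are linearly independent. Choose $\tau,\alpha,\beta\in X^*$ biorthogonal to them, so that $\tau(w)=\alpha(u)=\beta(e)=1$ and the other six values are zero. Put

$$A=1+2(1+\|\beta\|)\|u-w\|,$$

and fix $\eta\in(0,1/2)$ with $A\eta<\min(\rho,\|w\|/2)$. Define the sublinear functions

$$G(y)=\|y-\tau(y)w-\alpha(y)u\|+\max(-\alpha(y),0)-\eta\,(\tau(y)+\alpha(y)),$$

$$G_\kappa(y)=\|y-\tau(y)w\|-\kappa\,\tau(y)\qquad(\kappa>0).$$

We have $G(w)=G(u)=-\eta$. Fix $\kappa$ so small that $G<0$ on $\Omega\setminus\{0\}$, where $\Omega=\{G_\kappa\le0\}$. Then fix $\varepsilon>0$ with

$$(2N+1)\varepsilon\le\eta,\qquad(N+1)\varepsilon(\|u\|+\|e\|)<\kappa. \tag{6}$$

Let $\Pi$ be the affine plane $w+\operatorname{span}(u,e)$. On $\Omega\setminus\{0\}$ we have $\tau>0$, and

$$\pi(y)=w+\frac{\alpha(y)u+\beta(y)e}{\tau(y)}$$

is a bounded map into $\Pi$. A mean $\nu$ with $\nu(\Omega)=1$ induces a Borel probability $\mu$ on $\Pi$ by

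$$\int\zeta\,d\mu=\nu(1_\Omega\,\zeta\circ\pi)\qquad(\zeta\text{ continuous}).$$

For open $O$ and closed $F$, we have $\mu(O)\le\nu(\pi^{-1}O)$ and $\nu(\pi^{-1}F)\le\mu(F)$. Also $K(y)=\tau(y)K(\pi(y))$ for each $K\in\operatorname{span}(\tau,\alpha,\beta)$.

Suppose that $a_+,a_-\in\Pi$ lie at distance less than $\kappa$ from $w$, that $2a=a_++a_-$, and that $\nu\in\mathcal M(a)$ satisfies $\nu(\Omega)=1$. Lemma 2.4 gives $\nu_\pm\in\mathcal M(a_\pm)$ with $\nu_\pm(\Omega)=1$. For $K\in\operatorname{span}(\tau,\alpha,\beta)$ and $c\in\mathbb R$, the induced measures satisfy

$$2(K(a)-c)\,\mu\{K>c\}=\sum_\pm(K(a_\pm)-c)\,\mu_\pm\{K>c\}. \tag{7}$$

Indeed, for all but countably many $c$, the set $\{K=c\}$ is null for all three measures, and (7) is Lemma 2.4(a) with $L=K-c\tau$. Both sides are right continuous in $c$, so (7) holds for every $c$.

*Step 2: halving.* For $j=0,\dots,N$, we construct a point $a_j\in\Pi$, a mean $\nu_j\in\mathcal M(a_j)$ with $\nu_j(\Omega)=1$, and a functional $K_j=2^j(\alpha+\theta_j\beta)-c_j\tau$. They will satisfy

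$$|\alpha(a_j)|\le j\varepsilon,\qquad|\beta(a_j)|\le j\varepsilon,\qquad|\theta_j|\le1-2^{-j},\qquad K_j(a_j)=\varepsilon,$$

and the induced measures will satisfy

$$K_j+|\beta-\beta(a_j)|\le\varepsilon\quad\mu_j\text{-a.e.},\qquad\mu_j\{K_j>0\}\le2^{-j}. \tag{8}$$

Thus $\mu_j$ lies in a wedge with apex $a_j$, and the tip of the wedge has mass at most $2^{-j}$.

By the last assertion of Lemma 2.4 and compactness, some $\nu_0\in\mathcal M(w)$ satisfies $\nu_0\{G_{\kappa'}>0\}=0$ for every $\kappa'>0$. Its induced measure is the point mass at $w$. So we can start with $a_0=w$ and $K_0=\alpha+\varepsilon\tau$.

Suppose stage $j<N$ has been reached, and drop the index $j$. Put

$$a_\pm=a\pm\varepsilon(e-\theta u),\qquad B=\beta-\beta(a)\tau.$$

The pair $(B,K)$ takes the value $(0,\varepsilon)$ at $a$ and the values $(\pm\varepsilon,\varepsilon)$ at $a_\pm$. By (6), Step 1 applies and gives $\nu_\pm$ and $\mu_\pm$.

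Use (7) for $K$ with $c>\varepsilon$, and for $K+B$ and $K-B$ with $c>2\varepsilon$. In each case the left side vanishes by (8), and both coefficients on the right are negative. Therefore

$$K\le\varepsilon,\qquad K+|B|\le2\varepsilon\qquad\text{a.e. for both }\mu_+\text{ and }\mu_-. \tag{9}$$

Define

$$K_\pm=2(K-\varepsilon\tau)\pm B.$$

Each of these functionals vanishes at $a$, and $K_\pm(a_\pm)=\varepsilon=-K_\pm(a_\mp)$. Hence (7) with $c=0$ gives

$$\mu_+\{K_+>0\}=\mu_-\{K_+>0\}=:r_+,\qquad\mu_+\{K_->0\}=\mu_-\{K_->0\}=:r_-.$$

On the part of $\Pi$ described by (9), we have $K_++K_-\le0$ and $K_\pm\le K$. There the sets $\{K_+>0\}$ and $\{K_->0\}$ are disjoint subsets of $\{K>0\}$. Using (7) for $K$ with $c=0$, we obtain

$$r_++r_-\le\tfrac12\mu_+\{K>0\}+\tfrac12\mu_-\{K>0\}=\mu\{K>0\}\le2^{-j}.$$

Choose a sign for which $r_\pm\le2^{-j-1}$, and take the corresponding $a_\pm,\nu_\pm,K_\pm$ as stage $j+1$. Then $\theta_{j+1}=\theta_j\pm2^{-j-1}$. It remains to check the wedge condition. For the plus sign, (9) gives

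$$K_++|B-\varepsilon|=\max\{2(K+B)-3\varepsil,\ 2K-\varepsilon\}\le\varepsilon.$$

The minus sign is symmetric. This completes the induction.

*Step 3: passing to $u$.* Put

$$L=2^{-N}\bigl(K_N-\tfrac\varepsilon2\tau\bigr)=\alpha+\theta_N\beta-c\tau,\qquad t=L(a_N)=2^{-N-1}\varepsilon,\qquad a'=a_N-tu.$$

Then $L(u)=1$ and $L(a')=0$. By (6), $a'\in\Omega\setminus\{0\}$ and $|c|=|\alpha(a')+\theta_N\beta(a')|\le\eta$.

Apply Lemma 2.4 to $\nu_N$ and the decomposition $a_N=a'+tu$. Let $\nu^*\in\mathcal M(u)$ be the second resulting mean. Parts (a) and (b) give

$$\nu^*\{L\ge0\}=\nu_N\{L\ge0\}\le\mu_N\{K_N\ge\varepsilon/2\}\le2^{-N},\qquad\nu^*\{G>0\}=0.$$

It remains to show that, near $0$, every $y\neq0$ with $G(y)\le0$ and $L(y)<0$ belongs to $V_\rho(w)$. Put $T=\tau(y)+\alpha(y)$ and $z=y-\tau(y)w-\alpha(y)u$. From $G(y)\le0$ we get

$$T\ge0,\qquad\|z\|\le\eta T,\qquad\alpha(y)\ge-\eta T.$$

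Since $\beta(y)=\beta(z)$, the inequality $L(y)<0$ gives

$$\alpha(y)\le\|\beta\|\eta T+\eta\,(T+|\alpha(y)|).$$

Thus $|\alpha(y)|\le2(1+\|\beta\|)\eta T$, and

$$\|y-Tw\|=\|z+\alpha(y)(u-w)\|\le A\eta T.$$

It follows that $T>0$, that $\|y/T-w\|<\rho$, and that $T\le2\|y\|/\|w\|$. So $y\in V_\rho(w)$ when $\|y\|$ is small. ∎

**Theorem 3.2.** *Let $\dim X\ge3$, and let $\partial^*$ be a calculus on $\mathcal F$. Then*

$$\overline{\rm co}\,\partial^*f\ \cap\ \partial_Cf(0,w)\ne\emptyset\qquad\text{for every }f\in\mathcal F\text{ and every }w\ne0.$$

**Proof.** Let $\ell$ be a Lipschitz constant of $f$ near $0$, and let $u$ be linearly independent of $w$. For small $\rho$, the mean from Lemma 3.1 gives

$$\sigma_f(u)\ge\nu^*(D_uf)\ge\inf_{V_\rho(w)}D_uf-2^{1-N}\ell\|u\|.$$

Let $N\to\infty$ and then $\rho\downarrow0$. By (2),

$$\sigma_f(u)+f^\circ(0,w;-u)\ge0. \tag{10}$$

By continuity, (10) holds for all $u$. Its left side is the support function of the weak\* compact convex set $\overline{\rm co}\,\partial^*f-\partial_Cf(0,w)$. This set therefore contains $0$. ∎

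**Corollary 3.3.** *Let $\dim X\ge3$, and let $\partial^*$ be a calculus on $\mathcal F$. If $f\in\mathcal F$ is essentially smooth at $0$, then*

$$\partial^\diamond f(0)\subset\overline{\rm co}\,\partial^*f.$$

*In particular, $\partial^\diamond$ is the least convex-valued calculus on the space of functions essentially smooth at $0$.*

**Proof.** By (10) and (3), $\sigma_f(u)\ge\varphi(y+u)-\varphi(y)$ for every $y$. The supremum of the right side over $y$ is $f^\diamond(0;u)$. ∎

For calculi inside the Michel–Penot subdifferential, Theorem 3.2 yields the only obstruction for a directionally differentiable function.

**Theorem 3.4.** *Let $\dim X\ge3$, and suppose that $f\in\mathcal L$ has a directional derivative $\varphi=f'(0;\cdot)$. Let $C$ be a weak\* closed convex subset of $\partial^\diamond f(0)$. The following are equivalent.*

*(i) There is a calculus on $\mathcal L$ such that $\partial^*h\subset\partial^\diamond h(0)$ for all $h$, and $\overline{\rm co}\,\partial^*f=C$.*

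*(ii) $C\cap\partial_C\varphi(w)\ne\emptyset$ for every $w\ne0$.*

*When these hold, the calculus can be chosen so that every $\partial^*h$ is a convex convexificator of $h$, and $\partial^*(ch)=c\,\partial^*h$ for all real $c$.*

**Proof.** **(i) ⇒ (ii).** All directional derivatives of $\varphi-f$ at $0$ vanish. Hence $\partial^\diamond(\varphi-f)(0)=\{0\}$, and (C3) gives $\partial^*\varphi\subset C$. By homogeneity and upper semicontinuity of $\varphi^\circ$, we have $\partial_C\varphi(0,w)=\partial_C\varphi(w)$. Now apply Theorem 3.2 to $\varphi$.

**(ii) ⇒ (i).** For each $w\ne0$, Lemma 2.5 gives a linear selection of $\psi\mapsto\partial_C\psi(w)$ whose value at $\varphi$ lies in $C$. We also have $C\subset\partial^\diamond f(0)=\partial_C\varphi(0)$. So, for each $\xi\in C$, the same lemma gives a linear selection of $\psi\mapsto\partial_C\psi(0)$ whose value at $\varphi$ is $\xi$. Let $\mathcal S$ be the family of all the selections just chosen, and define

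$$\partial^*h=\overline{\rm co}\,\{s(h^\sharp):s\in\mathcal S\}.$$

Linearity gives (C3) and the rule for scalar multiples. By (5), $\partial^*h\subset\partial^\diamond h(0)$. For each $w\neq0$, some $\xi\in\partial^*h$ satisfies $\langle\xi,w\rangle=h^\sharp(w)$. So (5) also shows that $\partial^*h$ is a convexificator. Finally, $f^\sharp=\varphi$, and therefore $\partial^*f=C$. ∎

The next example shows that essential smoothness cannot be dropped from Corollary 3.3.

**Example 3.5.** Let $E_1,E_2\subset[0,1]$ be disjoint, compact, nowhere dense sets of equal positive measure. Put

$$\zeta(s)=\int_0^s(1_{E_1}-1_{E_2}).$$

On $\mathbb R^3$, define $\varphi(x)=x_1\zeta(x_2/x_1)$ for $x_1>0$ and $\varphi(x)=0$ otherwise. Then $\varphi\in\mathcal H$.

On a dense open set, $\varphi$ is locally linear, with gradient in the segment $C=[\min\zeta,\max\zeta]\times\{(0,0)\}$. Hence $C$ satisfies condition (ii) and is the value of a calculus. On the other hand, $\partial^\diamond\varphi(0)$ contains points with second coordinate $1$ and points with second coordinate $-1$.

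For subsets of the limiting subdifferential, we can dispense with the convex hull in Theorem 3.2.

**Theorem 3.6.** *Let $X=\mathbb R^n$ with $n\ge3$. Suppose that a calculus on $\mathcal F$ satisfies*

$$\partial^*f\subset\partial_Mf(0),\qquad\partial^*(f+g)\subset\partial^*f+\partial^*g\qquad(f,g\in\mathcal F).$$

*Then, for every $f\in\mathcal F$ and $w\ne0$, the set $\partial^*f$ contains a limit of Fréchet subgradients of $f$ at points $t_kw_k$ with $t_k\downarrow0$ and $w_k\to w$.*

**Proof.** Let $\ell$ be a Lipschitz constant of $f$ near $0$, and fix $\rho\in(0,\|w\|)$. Choose linear forms $L_1,\dots,L_r$ with $L_i(w)=-1$ such that

$$Q:=\{\max_iL_i<0\}\subset\{tw':t>0,\ \|w'-w\|<\rho\}.$$

Take $M>2\ell\|w\|$, and put $R=-M\max(0,L_1,\dots,L_r)$ and $F=f+R$.

Since $F=f$ on $Q$, Theorem 3.2 gives a point $\xi\in\operatorname{co}\partial^*F$ with $\langle\xi,w\rangle\le\ell\|w\|$. Hence some $\zeta\in\partial^*F$ satisfies

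$$\langle\zeta,w\rangle<M-\ell\|w\|. \tag{11}$$

For $y\notin Q$ and $t>0$, we have $R(y-tw)=R(y)-Mt$. So every Fréchet subgradient $\zeta'$ of $F$ at such a point near $0$ satisfies $\langle\zeta',w\rangle\ge M-\ell\|w\|$. Since $\zeta\in\partial_MF(0)$, inequality (11) shows that $\zeta$ is a limit of Fréchet subgradients of $f$ at points of $Q$ tending to $0$.

By the sum rule, $\zeta=\zeta_1+\zeta_2$ with $\zeta_1\in\partial^*f$ and

$$\zeta_2\in\partial_MR(0)\subset\{0,-ML_1,\dots,-ML_r\}.$$

Inequality (11) forces $\zeta_2=0$, so $\zeta\in\partial^*f$. Now let $\rho\downarrow0$, and use compactness of $\partial^*f$ and a diagonal sequence. ∎

We next show that the dimension assumption is sharp. Let $e_1,e_2$ be the coordinate vectors, and put

$$k_0(x)=\max(0,\min(x_1,x_2)).$$

Both the Clarke and the Michel–Penot subdifferential of $k_0$ at $0$ equal the triangle $\operatorname{co}\{0,e_1,e_2\}$.

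**Theorem 3.7.** *Let $X=\mathbb R^2$. There are calculi $\partial^+$ and $\partial^-$ on $\mathcal L$ whose values are convex convexificators contained in the Michel–Penot subdifferential, and for which*

$$\partial^+k_0=[0,e_1],\qquad\partial^-k_0=[0,e_2].$$

*Their average $\partial^\flat=\frac12(\partial^++\partial^-)$ is a calculus with the same general properties. It commutes with all real scalar multiples and all invertible linear changes of variables, and $\partial^\flat k_0=[0,\frac12]^2$.*

**Proof.** For $\psi\in\mathcal H$, put $P^\pm_\psi(0)=0$ and, for $u\ne0$,

$$P^\pm_\psi(u)=\operatorname*{ess\,sup}_{\pm\det(u,y)>0}\langle\nabla\psi(y),u\rangle.$$

We show that $P=P^+_\psi$ is sublinear. The assertion for $P^-_\psi$ then follows by reflection.

Positive homogeneity is clear. Integration along lines and continuity give

$$\psi(y+u)-\psi(y)\le P(u)\qquad\text{whenever }\det(u,y)\ge0. \tag{12}$$

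In particular, $-P(-u)\le\psi(u)\le P(u)$. This proves subadditivity for linearly dependent vectors.

For independent vectors, order them positively and change coordinates. It then suffices to show $P(e_1+e_2)\le P(e_1)+P(e_2)$. Write $\psi_1,\psi_2$ for the partial derivatives at $y$. Almost everywhere, $\psi_1\le P(e_1)$ if $y_2>0$, and $\psi_2\le P(e_2)$ if $y_1<0$. We must bound $\psi_1+\psi_2$ for almost every $y$ with $y_1<y_2$.

- If $y_1<0<y_2$, add the two inequalities.
- If $0<y_1<y_2$, put $s=y_1/y_2$. Euler's identity and (12) give
$$\psi_1+\psi_2=(1-s)\psi_1+\psi(s,1)\le(1-s)P(e_1)+sP(e_1)+\psi(e_2)\le P(e_1)+P(e_2).$$
- If $y_1<y_2<0$, put $s=y_2/y_1$. In the same way,
$$\psi_1+\psi_2=(1-s)\psi_2-\psi(-1,-s)\le(1-s)P(e_2)+sP(e_2)-\psi(-e_1)\le P(e_2)+P(e_1).$$

Let $\partial^\pm h$ be the compact convex set with support function $P^\pm_{h^\sharp}$. The sum rule holds because an essential supremum is subadditive. By (5) and (12), $\partial^\pm h$ is a convexificator contained in $\partial^\diamond h(0)$. These properties pass to the average.

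The identity $P^+_{-\psi}(u)=P^-_\psi(-u)$ gives $\partial^\flat(-h)=-\partial^\flat h$, and positive multiples are immediate. An invertible linear map $T$ either preserves or exchanges the two half-planes, so $\partial^\flat(h\circ T)=T^{\top}\partial^\flat h$.

Finally, $\nabla k_0$ equals $e_1$ on $\{0<y_1<y_2\}$, equals $e_2$ on $\{0<y_2<y_1\}$, and vanishes almost everywhere else. If $u_2>0$ and the second region meets $\{\det(u,y)>0\}$, then $u_1>u_2$. Hence $P^+_{k_0}(u)\le\max(0,u_1)$, that is, $\partial^+k_0\subset[0,e_1]$. Applying $P^+_{k_0}\ge k_0$ at $e_1+e_2$ and at $-e_1$ shows that both endpoints belong to $\partial^+k_0$. The formula for $\partial^-k_0$ follows by symmetry. ∎

We return to the fractional program of [1] in $\mathbb R^n$:

$$\text{(P)}\qquad\min\ \frac{f(x)}{g(x)}\quad\text{s.t.}\quad k_i(x)\le0\ \ (1\le i\le m),\quad h_j(x)=0\ \ (1\le j\le q),\quad x\in S.$$

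Assume that $0$ is feasible, that $f(0)\ge0$ and $g(0)>0$, that $f,g,k_i\in\mathcal F$, and that the $h_j$ are continuously differentiable. Given a calculus, let $\Lambda^*$ be the set of $(\mu,\lambda)\in\mathbb R^m_+\times\mathbb R^q$ such that $\mu_ik_i(0)=0$ for all $i$ and

$$0\in\operatorname{co}\partial^*f+\frac{f(0)}{g(0)}\operatorname{co}\partial^*(-g)+\sum_i\mu_i\operatorname{co}\partial^*k_i+\sum_j\lambda_j\nabla h_j(0)+N^C(S,0).$$

Here $N^C$ and $T^C$ denote the Clarke normal and tangent cones. Condition (CQ2) of [1] requires the $\nabla h_j(0)$ to be linearly independent. It also requires some $d\in\operatorname{int}T^C(S,0)$, orthogonal to all of them, with $\sigma_{k_i}(d)<0$ for every active $i$. Let $\Lambda^\diamond$ be the multiplier set for the Michel–Penot subdifferential.

**Corollary 3.8.** *Let $n\ge3$, and suppose that $f,g,k_i$ are essentially smooth at $0$. Then $\Lambda^\diamond\subset\Lambda^*$ for every calculus. If (CQ2) holds for some calculus, then it holds for the Michel–Penot subdifferential.*

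**Proof.** Apply Corollary 3.3 to $f$, $-g$ and the $k_i$. The sets involved are compact, so their convex hulls are closed. ∎

**Example 3.9.** Take $f=1+x_2$, $g=1$, $S=\mathbb R^n$, and the single constraint

$$k(x)=k_0(x)-x_2\le0.$$

The feasible set is $\{x_2\ge0\}$, so $0$ is a minimizer.

For $n=2$ we have $\partial^\flat k=[0,\frac12]\times[-1,-\frac12]$. Condition (CQ2) holds with $d=e_2$, and the multiplier set is $[1,2]$. The Michel–Penot multiplier set is $[1,\infty)$.

Now take $n=3$, with a third variable that appears nowhere in the problem. By (C1) and Corollary 3.3, every calculus gives

$$\operatorname{co}\partial^*k=\operatorname{co}\{0,\,-e_2,\,e_1-e_2\}.$$

Thus, for every calculus, (CQ2) fails and $\Lambda^*=[1,\infty)$.

**Remark 3.10.** Neither (C1) nor (C2) can be omitted from Theorem 3.2.

Without (C2), take $\partial^*h=\{s(h^\sharp)\}$ for one selection $s$ from Lemma 2.5. The conclusion then fails for the Euclidean norm.

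Without (C1), work in Euclidean $\mathbb R^n$. If $\varphi=h'(0;\cdot)$ exists and $\varphi+c\|\cdot\|$ is convex for some $c\ge0$, take the least such $c$. Let $\partial^*h$ be the subdifferential of this convex function at $0$. In all other cases put $\partial^*h=\mathbb R^n$. This rule satisfies (C3), gives upper convexificators, and agrees with the usual subdifferential on convex functions. But it assigns $\{0\}$ to $-\|\cdot\|$.
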